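# Pricing the Privacy Budget: Exact Worst-Case Exchange Rates Between Disclosure Risk and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency can state its confidentiality requirement as a risk profile, which caps an adversary's posterior probability of disclosure at each prior, and enforce it by choosing the budget $\varepsilon$ of differential privacy. We determine what this choice costs. For any two profiles or pure privacy budgets, we give the factor by which the number of records must grow so that any accuracy attainable under the first is attainable under the second. The factor is exact, asymptotically in the sample size, in the worst case over tasks with i.i.d. records and bounded loss, when accuracy is required at all sample sizes above the stated one. Profiles must imply a positive, finite $\varepsilon$, and they apply to every sensitive set and every adversary who treats the target as independent of the other records.

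Enforcing such a profile through $\varepsilon$ always costs a factor of at least $1+e^{-\varepsilon}$, and the factor is unbounded over profiles. A budget with two parameters costs at most 2. In the same worst-case sense, subsampling is the optimal way to trade records for privacy among the add/remove variants of differential privacy. For concentrated differential privacy, no constant factor pays for a smaller budget.

## 1 Introduction

An agency that releases statistics under differential privacy (DP) [8] has to choose the privacy budget $\varepsilon$. Its obligations are usually phrased in other terms, such as the chance that an intruder learns something about a respondent. Kazan and Reiter [12] connect the two. The agency writes down a *risk profile*, the largest posterior-to-prior ratio it accepts at each prior, and their formula returns an $\varepsilon$ for which every $\varepsilon$-DP mechanism meets the profile.

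This leaves the converse open. Many mechanisms meet the profile without being $\varepsilon$-DP, and some are not DP for any $\varepsilon$. How much does the agency lose by excluding them? The question underlies the criticism that DP controls the wrong measure of risk and sacrifices accuracy in doing so [10]. An agency comparing two profiles faces a related question: how much more data would make up for adopting the stricter one?

We answer both. The *exchange rate* from one requirement to another is the smallest factor by which the sample must grow so that the second requirement is as accurate as the first on every task. Records are i.i.d., losses are bounded, the sample size tends to infinity, and accuracy with $n$ records means accuracy at every size from $n$ on. We keep the adversaries of [12], impose the profile for every sensitive set, and assume that the recommended $\varepsilon$ is positive and finite. Our contributions are as follows.

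- We associate a convex region in the plane with each profile or pure budget. The exchange rate is exactly the least factor $C\ge1$ for which the first region, shrunk by $C$, fits inside the second. When $C>1$, any smaller factor can take a success probability from near 1 to near 0 (Theorem 1).
- We obtain a closed form for the price of enforcing a profile through $\varepsilon$. It is $1+\sqrt{\tilde r}$ for a constant relative risk bound $\tilde r$, and $1/(1-e^{-\varepsilon})$ for profiles that concern only inclusion. Bounding increases and decreases of the likelihood separately reduces the price to at most 2 (Corollaries 1 and 2).
- We show that no method converts records into privacy at a better worst-case rate than subsampling, for the add/remove versions of pure, approximate, Rényi and $f$-DP (Theorem 2). For zero-concentrated DP, any reduction of the budget can cost a factor $e^{\Omega(\sqrt{\log n})}$ (Theorem 3).

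## 2 Background and Motivation

### 2.1 Differential Privacy

A data set $D$ is a finite multiset of records from a finite set $\mathcal X$ with at least two elements. We write $D+y$ for $D$ with the record $y$ added. A mechanism assigns to every data set, of any size, a distribution $M(\cdot\mid D)$ on a finite set of outputs.

**Definition 1 (Budget).** Let $u>0$ and $0<d\le1$. A mechanism satisfies the *budget* $(u,d)$ if, for all $D$, $y$ and $t$,
$$(1-d)\,M(t\mid D)\le M(t\mid D+y)\le(1+u)\,M(t\mid D).$$

Unbounded $\varepsilon$-DP, the version used in [12], is the budget $(e^\varepsilon-1,\ 1-e^{-\varepsilon})$.

### 2.2 Bayesian Disclosure Risk and Risk Profiles

Let $I$ indicate whether the adversary's target is in the data, let $Y$ be the target's record, and let $\mathcal S\subseteq\mathcal X$ be a sensitive set. We make the two assumptions of [12]: the adversary uses the true mechanism as the likelihood, and regards the other records as independent of $(I,Y)$. The adversary may know the other records exactly. With $p=P[I=1]$ and $q=P[Y\in\mathcal S\mid I=1]$, the relative disclosure risk at output $t$ is
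$$r(p,q,t)=\frac{P[Y\in\mathcal S,\ I=1\mid t]}{pq}.$$

**Definition 2 (Risk profile).** A *profile* is a function $r^*:(0,1]^2\to(1,\infty]$. A mechanism satisfies it if $r(p,q,t)\le r^*(p,q)$ for every $\mathcal S$, every such adversary, and every $t$ to which that adversary gives positive probability.

Kazan and Reiter recommend the largest $\varepsilon$ such that, for all $(p,q)$,
$$\frac1{pq+e^{-2\varepsilon}p(1-q)+e^{-\varepsilon}(1-p)}\le r^*(p,q).\tag{1}$$
We call the profile *proper* if this $\varepsilon$ is positive and finite. We call a prior $(p,q)$ *binding* if $pq\,r^*(p,q)<1$. At other priors the profile imposes nothing.

### 2.3 Tasks and Exchange Rates

A *task* consists of a record space, an output space, a family of distributions $P$ on records, and a loss $\ell(P,t)\in[0,1]$. The *error of a mechanism with $n$ records* is the supremum of its expected loss over all $P$ in the family and all sample sizes at least $n$, with records drawn i.i.d. from $P$. For a privacy requirement $\mathcal A$, let $\mathrm{err}_{\mathcal A}(n)$ be the infimum of this error over mechanisms that satisfy $\mathcal A$.

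**Definition 3 (Exchange rate).** The rate $C(\mathcal A\to\mathcal B)$ is the infimum of the numbers $c\ge1$ for which
$$\limsup_{n\to\infty}\ \sup_{\text{tasks}}\ \big[\mathrm{err}_{\mathcal B}(cn)-\mathrm{err}_{\mathcal A}(n)\big]\le0.$$
It is infinite if there is no such $c$. The *price of $\varepsilon$* for a proper profile is the rate from the profile to $\varepsilon$-DP, with $\varepsilon$ given by (1).

## 3 Theoretical Results

This section states the results, and Appendix B contains the proofs. We first describe exactly which mechanisms satisfy a profile. For a binding prior, with $r^*=r^*(p,q)$, put
$$\alpha=\frac{1-pq\,r^*}{r^*-1},\qquad \beta=\frac{p(1-q)\,r^*}{r^*-1}.\tag{2}$$

**Lemma 1.** *A mechanism satisfies a profile if and only if, for every binding prior and all $D,t,y,y'$,*
$$\alpha\,M(t\mid D+y)-\beta\,M(t\mid D+y')\le(1+\alpha-\beta)\,M(t\mid D).\tag{3}$$
*Here $\alpha>0$ and $0\le\beta\le1+\alpha$. At a binding prior, (1) is equivalent to $\alpha(e^\varepsilon-1)+\beta(1-e^{-\varepsilon})\le1$. The profile is proper if and only if the set of values of $\alpha$ is nonempty and bounded.*

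The budget $(u,d)$ also has the form (3), with the two coefficient pairs $(1/u,0)$ and $(0,1/d)$. We call proper profiles and budgets *pointwise standards*, and write $\mathcal I(\mathcal A)$ for the set of coefficient pairs of such a standard. Its *region* is
$$K(\mathcal A)=\{(u,d)\in[0,\infty)\times[0,1]:\ \alpha u+\beta d\le1\text{ for all }(\alpha,\beta)\in\mathcal I(\mathcal A)\}.$$
The region of a budget is a rectangle. The recommendation (1) finds the largest $\varepsilon$-DP rectangle inside the region of the profile.

**Theorem 1.** *Let $\mathcal A$ and $\mathcal B$ be pointwise standards, and let*
$$\Gamma=\sup\{\alpha u+\beta d:\ (u,d)\in K(\mathcal A),\ (\alpha,\beta)\in\mathcal I(\mathcal B)\}.$$
*Then $C(\mathcal A\to\mathcal B)=\max\{1,\Gamma\}$. More precisely:*

*(a) Let $c>\max\{1,\Gamma\}$. For each $n$ there is a randomized preprocessing step, which only discards records or appends copies of a default record, that turns every mechanism satisfying $\mathcal A$ into one satisfying $\mathcal B$. The new error with $cn$ records is at most the old error with $n$ records plus $o(1)$, uniformly over mechanisms and tasks.*

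*(b) Let $0<c<\Gamma$ and $\eta>0$. For all large $n$ there is a task with 0–1 loss such that $\mathrm{err}_{\mathcal A}(n)\le\eta$ and $\mathrm{err}_{\mathcal B}(cn)\ge1-\eta$.*

In particular, two pointwise standards have rate 1 in both directions exactly when their regions coincide. Also, meeting a profile at a single binding prior already yields pure DP after a constant increase in sample size.

Subsampling alone does not prove (a). Some profiles allow the exact number of records to be released, and no positive sampling rate makes that release pure DP. We therefore also resize the data to a random size, drawn from a distribution chosen so that an absent person behaves almost like an ordinary record.

The task in (b) has two tables. The mechanism must name a nonempty category in a table where most categories are empty, and an empty category in a table where most are nonempty. The first part is limited by $u$, the second by $d$, and (3) prevents doing well on both at once.

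For a proper profile, the width and height of the region are
$$u^*=\inf\frac{r^*-1}{1-pq\,r^*},\qquad d^*=\min\Big\{1,\ \inf\frac{r^*-1}{p(1-q)\,r^*}\Big\},$$
with infima over binding priors and division by zero read as $\infty$.

**Corollary 1.** *For a proper profile with recommended budget $\varepsilon$, the price of $\varepsilon$ is*
$$C=\max\Big\{\frac{u^*}{e^\varepsilon-1},\ \frac{d^*}{1-e^{-\varepsilon}}\Big\}.$$
*It satisfies $1+e^{-\varepsilon}\le C\le\max\{1+e^\varepsilon,\ (1-e^{-\varepsilon})^{-1}\}$.*

**Corollary 2.** *For a proper profile, let $C_0=\sup(\alpha u^*+\beta d^*)$ over its coefficient pairs. Then $1\le C_0\le2$. The budget $(u^*/C_0,\ d^*/C_0)$ implies the profile, and the rate from the profile to this budget is $C_0$. No budget that implies the profile has a smaller rate.*

We next turn to the relaxations of DP. An *add/remove standard* is a collection of pairs $(Q_0,Q_1)$ of distributions on finite sets that contains every pair $(Q,Q)$, is preserved by applying a common randomized post-processing, and is closed and convex on each finite set. A mechanism satisfies it if $(M(\cdot\mid D),M(\cdot\mid D+y))$ always belongs to it. Examples are budgets, $(\varepsilon,\delta)$-DP, Rényi DP, $f$-DP [7] and zero-concentrated DP (zCDP) [6].

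**Theorem 2.** *Let $\mathcal A$ and $\mathcal B$ be add/remove standards. Let $\tau^*$ be the largest $\tau\in[0,1]$ such that*
$$\big(Q_0,\ (1-\tau)Q_0+\tau Q_1\big)\in\mathcal B\quad\text{for all }(Q_0,Q_1)\in\mathcal A.$$
*Then $C(\mathcal A\to\mathcal B)=1/\tau^*$. The lower bound holds even among tasks with $\mathrm{err}_{\mathcal A}(n)\le\eta$, for any fixed $\eta>0$.*

*The formula for the rate also holds when $\mathcal A$ is a proper profile, with $\tau^*$ computed from the budget $(u^*,d^*)$.*

Here $\tau^*$ is the sampling rate at which amplification by subsampling takes $\mathcal A$ to $\mathcal B$. The theorem says that this rate is optimal among all methods, including those that redesign the mechanism for the task.

For zCDP the rate is infinite, in the following quantitative form. Recall that $\rho$-zCDP bounds the Rényi divergence of each order $w>1$ between neighboring data sets by $w\rho$.

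**Theorem 3.** *Let $0<\rho'<\rho$, $0<\kappa<\sqrt{2\rho}-\sqrt{2\rho'}$ and $0<\eta<1$. For all large $n$ there is a task with 0–1 loss such that*
$$\mathrm{err}_{\rho\text{-zCDP}}(n)\le\eta,\qquad \mathrm{err}_{\rho'\text{-zCDP}}\big(n\,e^{\kappa\sqrt{\log n}}\big)\ge1-\eta.$$

## 4 Using Exchange Rates for Setting the Budget

We now apply the results to profiles from [12]. Appendix A gives the calculations.

**Example 1.** *An agency's tolerance depends only on the prior probability of disclosure, $pq$.*

For any proper profile of this kind, the region is the triangle $u+Rd\le R-1$, where $R=1+u^*$. The recommended budget is $\varepsilon=\frac12\log R$, and its price is $1+\sqrt R$.

| Requirement | $R$ |
|---|---|
| Relative risk at most $\tilde r$ | $\tilde r$ |
| Posterior minus prior at most $\tilde b$ | $(1+\tilde b)^2/(1-\tilde b)^2$ |
| Posterior at most $\tilde a$ whenever the prior is at most $\pi<\tilde a$ | $\tilde a(1-\pi)/\big(\pi(1-\tilde a)\big)$ |

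Once their values of $R$ agree, the relative, difference and absolute criteria therefore have exchange rate 1 with one another. For these adversaries, the choice among the three has no asymptotic cost in records. Enforcing them through $\varepsilon$ does: the price is 2.73 at $R=3$ and 11 at $R=100$. The budget of Corollary 2 costs exactly 2 for every $R$.

**Example 2.** *Inclusion in the data is itself sensitive, so the profile is finite only at $q=1$.*

The region is the rectangle $[0,u^*]\times[0,1]$. The budget $(u^*,1)$ loses nothing, while the price of $\varepsilon$ is $1/(1-e^{-\varepsilon})$. For $r^*(p,1)=\max\{\tilde a/p,\tilde r\}$ this equals
$$\frac{\tilde r-\tilde a}{\tilde r-1},$$
which diverges as $\tilde r\to1$. The profile lets a single record rule out an output, since that output can only lower the probability that the record is present. DP requires of order $1/\varepsilon$ records to make an output substantially less likely.

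**Example 3.** *A survey covers 5% of a population. The profile is $\max\{0.1/(pq),\,3\}$ at $p=0.05$ and infinite elsewhere.*

Here $u^*=20/9$, $d^*=1$ and $\varepsilon\approx1.16$. The price is about 1.46, so the recommendation of [12] is within this factor of optimal on every task.

## 5 Managing the Trade-off in Privacy and Utility

Exchange rates let an agency compare requirements without consulting the confidential data or fixing an analysis. For instance, Theorem 1 gives the rate from $\varepsilon$-DP to $\varepsilon'$-DP, for $\varepsilon'<\varepsilon$, as $(e^\varepsilon-1)/(e^{\varepsilon'}-1)$. Halving a small budget costs about a factor of 2 in records. Halving a budget of 10 can cost a factor of 149.

A particular task may lose much less than the worst case. Kazan and Reiter consider the release of a county's count of infant deaths under the profiles of Example 2. With $\tilde r=1.2$ and $\tilde a=0.1$ the price of $\varepsilon$ is 5.5. With $\tilde r=5$ and $\tilde a=0.5$ it is 1.125.

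For this single count $T$, the budget $(u^*,1)$ permits the one-sided release $T+G$, where $P[G=g]\propto e^{-\varepsilon g}$ for $g=0,1,\dots$ (compare [15, 20]). Its variance is half that of the two-sided geometric mechanism. After subtracting the mean of $G$, the root mean squared error under the second profile falls from 0.53 to 0.375. The released value $T+G$ is also never below the truth, so it never wrongly indicates that a mortality target was met.

This release may make an adversary certain that someone is *absent* from the data. The profile does not count that as a disclosure. An agency that objects should require $d<1$, and Theorem 1 gives the cost of doing so.

## 6 Relationship to Prior Work

The closest work is that of Kazan and Reiter [12], who introduced risk profiles and the rule (1). Pathiraja and Reiter [18] develop a related rule from posterior-to-posterior comparisons. Equivalences between DP and particular Bayesian bounds appear in [8, 13, 14]. Li et al. [16] relate upper bounds on the posterior probability of membership to one direction of the DP inequality. Lemma 1 is an elementary statement of this kind. Theorem 1 concerns the different situation in which two requirements admit different mechanisms, and measures the statistical value of the difference.

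Comparing stability notions by their sample complexity on all tasks follows Bun et al. [5]. Blanc, Pires and Pitassi [3] show that privacy measures obeying certain axioms are equivalent to DP up to polynomial factors. For the standards considered here, we obtain the exact constant.

Amplification by subsampling is due to [11] and was sharpened in [1, 2, 7]. The tightness results in [1] concern the privacy of the subsampled mechanism. It is well known that sample complexity can scale as $1/\varepsilon$ for small $\varepsilon$, and that subsampling does not improve zCDP [4]. We know of no earlier result showing that the exact subsampling rate is optimal over all mechanisms, or that no other method amplifies zCDP at constant cost.

The proofs use several familiar tools. Padding or trimming data to a fixed size is the standard way to pass between replacement and add/remove neighbors; our addition is the distribution of the size in Lemma 2. The accurate mechanism in Theorem 1(b) is an exponential mechanism [17]. The matching lower bound is a Poisson version of the packing argument [2, 9]. Sparse populations and Poisson sample sizes also appear in lower bounds for private sampling [19].

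## 7 Commentary

For worst-case sample complexity, a risk profile amounts to a convex region in the plane. The single number $\varepsilon$ never captures this region exactly and can miss it by an arbitrarily large factor. Two numbers capture it to within a factor of 2. Budgets $(u,d)$ are also as easy to account for as $\varepsilon$, since the factors $1+u$ and $1-d$ multiply across releases.

The rates are asymptotic, and the tasks that attain them involve rare categories. We have not determined the loss for specific problems such as regression. We have kept the independence assumption of [12]. If the agency protects only one designated set $\mathcal S$, more mechanisms are available to it, and our price of $\varepsilon$ is then only a lower bound. Finally, we do not know whether $e^{O(\sqrt{\log n})}$ times as many records always suffice to reduce a zCDP budget.

## Appendix A: Closed Forms

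**Example 1.** If $r^*$ depends only on $x=pq$, so does $\alpha$. Moreover $\beta\le1+\alpha$, with equality at $p=1$. Since $\sup\alpha=1/(R-1)$, the region is $u+Rd\le R-1$. The point $(e^\varepsilon-1,1-e^{-\varepsilon})$ lies on its boundary when $e^{2\varepsilon}=R$. With $u^*=R-1$ and $d^*=1-1/R$, Corollary 1 gives $1+\sqrt R$, and $C_0=2$.

For the three rows of the table, $\alpha$ equals
$$\frac{1-x\tilde r}{\tilde r-1},\qquad \frac{x(1-x-\tilde b)}{\tilde b},\qquad \frac{x(1-\tilde a)}{\tilde a-x}.$$
The suprema occur as $x\to0$, at $x=(1-\tilde b)/2$, and at $x=\pi$, respectively.

**Example 2.** Here $\beta=0$, so $d^*=1$ and $e^\varepsilon=1+u^*$. For the stated profile, $pr^*\ge\tilde a$ and $r^*\ge\tilde r$, with equality in both at $p=\tilde a/\tilde r$. Hence $u^*=(\tilde r-1)/(1-\tilde a)$.

**Example 3.** In the same way $\sup\alpha=0.9/2$, attained at $q=2/3$. Also $\beta\le0.075$, so $d^*=1$. The closed form in [12] gives $e^\varepsilon\approx3.184$, and the two terms in Corollary 1 are about 1.02 and 1.46.

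## Appendix B: Proofs

Throughout, $\gamma=1+\alpha-\beta$.

### B.1 Proof of Lemma 1

From (2), $\gamma=(1-p)r^*/(r^*-1)\ge0$, which gives $\beta\le1+\alpha$.

Let $L_1,L_2,L_0$ be the adversary's probabilities of $t$ given $\{I=1,Y\in\mathcal S\}$, $\{I=1,Y\notin\mathcal S\}$ and $\{I=0\}$. A term whose event has probability zero has coefficient zero below. By Bayes' theorem,
$$r(p,q,t)=\frac{L_1}{pqL_1+p(1-q)L_2+(1-p)L_0}.$$
At a binding prior, $r\le r^*$ is therefore equivalent to $\alpha L_1-\beta L_2\le\gamma L_0$. This inequality also holds when $t$ has probability zero, since then $L_1=0$.

By independence, $L_1,L_2,L_0$ are averages of $M(t\mid D+y)$, $M(t\mid D+y')$ and $M(t\mid D)$ under a common law for $D$. So (3) is sufficient. Conversely, an adversary who knows $D$ and considers only the values $y$ and $y'$, with $\mathcal S=\{y\}$, gives (3) for $y\ne y'$.

For $y=y'$, (3) is trivial if $\alpha\le\beta$. Otherwise let $y_1$ maximize $M(t\mid D+\cdot)$ and take $y_2\ne y_1$. Then
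$$(\alpha-\beta)M(t\mid D+y)\le\alpha M(t\mid D+y_1)-\beta M(t\mid D+y_2)\le\gamma M(t\mid D).$$

Rearranging (1) gives $\alpha e^\varepsilon\le\beta e^{-\varepsilon}+\gamma$, which is the stated inequality. The criterion for properness follows because $\alpha>0$ and $0\le\beta\le1+\alpha$. ∎

We will use the following observation. Suppose that for each $D$ and $t$ there is a point $(u,d)\in K(\mathcal A)$ with
$$(1-d)M(t\mid D)\le M(t\mid D+y)\le(1+u)M(t\mid D)\quad\text{for all }y.\tag{4}$$
Then $M$ satisfies $\mathcal A$, since $\alpha(1+u)-\beta(1-d)\le\gamma$.

### B.2 Proof of Theorem 1(a)

Fix a default record $x_0$. If $|D|\ge k$, let $R_k(D)$ consist of $k$ records drawn from $D$ uniformly without replacement. Otherwise let it be $D$ padded to size $k$ with copies of $x_0$. For $\theta>0$ and an integer $m\ge1$, define probabilities by
$$w_k\propto\frac{(1+\theta)^k}{k}\quad(1\le k\le m),\qquad w_0=\frac{w_1}{\theta}.$$
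Let $\widetilde M$ draw $k$ from $w$ and run $M$ on $R_k(D)$. We write $D+\bot=D$.

**Lemma 2.** *Suppose $M$ satisfies (3) for a pair $(\alpha,\beta)$ with $\gamma\ge0$. Then for all $D$, $t$ and all $y,y'\in\mathcal X\cup\{\bot\}$,*
$$\alpha\widetilde M(t\mid D+y)-\beta\widetilde M(t\mid D+y')\le(1+\theta)\gamma\,\widetilde M(t\mid D).$$

*Proof.* Fix $D$ and $t$, and put $A_k=E\,M(t\mid R_k(D))$. For $k\ge1$ put
$$B_k(y)=E\,M(t\mid R_{k-1}(D)+y)\quad(y\in\mathcal X),\qquad B_k(\bot)=A_k.$$
We can generate $R_k(D)$ by adding one record to $R_{k-1}(D)$: a random unused record of $D$ if one remains, and $x_0$ otherwise. Averaging (3) at the data set $R_{k-1}(D)$ therefore gives
$$\alpha B_k(y)-\beta B_k(y')\le\gamma A_{k-1}\qquad\text{for all }y,y'\in\mathcal X\cup\{\bot\}.\tag{5}$$

Let $\pi_k=\min\{1,k/(|D|+1)\}$. Conditioning on whether the added record is retained,
$$E\,M(t\mid R_k(D+y))=\pi_kB_k(y)+(1-\pi_k)A_k.$$
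This also holds for $y=\bot$, and for $k=0$ with the first term omitted. Set $w_{m+1}=0$. By (5) and $\alpha-\beta\le\gamma$, the left side of the lemma is at most
$$\gamma\sum_{k=0}^m A_k\big[w_{k+1}\pi_{k+1}+w_k(1-\pi_k)\big].$$

For $k\ge1$ we have $\pi_{k+1}/\pi_k\le(k+1)/k$. Hence $w_{k+1}\pi_{k+1}\le(1+\theta)w_k\pi_k$, and the bracket is at most $(1+\theta)w_k$. For $k=0$ the bracket is at most $w_1+w_0=(1+\theta)w_0$. Since $\sum_kw_kA_k=\widetilde M(t\mid D)$, the lemma follows. ∎

Suppose first that $\mathcal A$ is a proper profile. Let $C=\max\{1,\Gamma\}$, and let $\bar\gamma<\infty$ be the supremum of $\gamma$ over $\mathcal I(\mathcal A)$. Choose $\theta>0$ with $C(1+\theta\bar\gamma)(1+\theta)<c$, and put
$$m=\lceil(1+\theta)n\rceil,\qquad \tau=\frac1{C(1+\theta\bar\gamma)}.$$
The new mechanism $M'$ keeps each record independently with probability $\tau$, producing $D_\tau$, and runs $\widetilde M$ on $D_\tau$.

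*Privacy.* Fix $D$ and $t$, and let $v(y)=E\,\widetilde M(t\mid D_\tau+y)$ for $y\in\mathcal X\cup\{\bot\}$. Then
$$M'(t\mid D)=v(\bot),\qquad M'(t\mid D+y)=(1-\tau)v(\bot)+\tau v(y).$$
By Lemma 2, $\alpha v(y)-\beta v(y')\le(1+\theta)\gamma v(\bot)$ for each pair in $\mathcal I(\mathcal A)$. If $v(\bot)=0$, taking $y'=\bot$ shows that $v$ vanishes, and (4) is trivial. Otherwise define
$$1+u=\max_y\frac{v(y)}{v(\bot)},\qquad 1-d=\min_y\frac{v(y)}{v(\bot)},$$
where both extrema include $y=\bot$. Then $u\ge0$, $0\le d\le1$ and $\alpha u+\beta d\le1+\theta\gamma$. It follows that
$$(\tau u,\tau d)\in C^{-1}K(\mathcal A)\subseteq K(\mathcal B).$$
By (4), $M'$ satisfies $\mathcal B$.

*Accuracy.* Since $\tau c>1+\theta$, we have $|D_\tau|\ge m$ with probability $1-o(1)$, uniformly over sample sizes at least $cn$. The unnormalized weights of the sizes $k<n$ sum to at most $(1+\theta)^n/\theta$, so
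$$P[k<n]\le\frac m\theta(1+\theta)^{n-m}=o(1).$$
When $|D_\tau|\ge m$ and $k\ge n$, the input to $M$ consists of at least $n$ records selected without regard to their values. They are i.i.d. from $P$. As the loss lies in $[0,1]$, the error increases by $o(1)$.

If $\mathcal A$ is a budget $(u,d)$, omit the resizing and take $\tau=1/C$. Then $v(y)$ lies between $(1-d)v(\bot)$ and $(1+u)v(\bot)$, and the same argument applies. ∎

### B.3 The Poisson Model

Each lower bound uses a record space made of a default record $x_0$ and some rare categories, together with a prior on populations $P$. If the sample size is Poisson with mean $sn$, then given $P$ the counts are independent Poisson variables with means $snP(x)$.

The *Poisson model at scale $s$* is this experiment with the mean count of $x_0$ changed to $sn$, so that it does not depend on $P$. The total variation distance between Poisson laws with means $a$ and $b$ is at most $|\sqrt a-\sqrt b|$. The change therefore costs at most
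$$\sqrt{sn}\ \max_P P[x\ne x_0].\tag{6}$$

In each application, (6) tends to zero and the sample size exceeds the relevant threshold $N$ with probability tending to one. Thus a mechanism's error with $N$ records is at least its expected loss in the Poisson model, minus the prior probability that $P$ lies outside the task's family, minus $o(1)$. The last term is uniform over mechanisms.

### B.4 Proof of Theorem 1(b)

Choose $(\alpha,\beta)\in\mathcal I(\mathcal B)$ and $(u,d)\in K(\mathcal A)$ with $c_1=\alpha u+\beta d>c$. The region is convex and has interior points, so we may assume $u>0$ and $0<d<1$. Choose $s$ and $\sigma<1$ with $c<s<\sigma c_1$. We take parameters $\Lambda$, $H$, $J$ and $n$ large, in that order, and put
$$a=\sigma\alpha u\Lambda,\qquad b=\sigma\beta d\Lambda.$$

*The task.* The records are $x_0$, a first table $y_1,\dots,y_J$, and a second table $y'_1,\dots,y'_J$. For $V,W\subseteq\{1,\dots,J\}$ define
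$$P(y_j)=\frac{\alpha\Lambda}n\,\mathbf 1\{j\in V\},\qquad P(y'_j)=\frac{\beta\Lambda}n\,\mathbf 1\{j\notin W\},$$
with the remaining mass on $x_0$. The family consists of the populations with $|V|\ge e^{-a}J/2$ and $|W|\ge e^{-b}J/2$. An output $(j,j')$ has loss 0 if $j\in V$ and $j'\in W$, and loss 1 otherwise.

If $\alpha=0$, omit the first table and all terms below that refer to it. If $\beta=0$, do the same with the second.

*A mechanism satisfying $\mathcal A$.* Let $N_j$ and $N'_j$ be the counts in the two tables. Choose $j$ with probability proportional to $(1+u)^{\min(N_j,H)}$. Independently choose $j'$ with probability proportional to $(1-d)^{\min(N'_{j'},H)}$.

A record added to the first table multiplies one weight by 1 or $1+u$. It multiplies the total weight by a factor in $[1,\ 1+u(1+u)^H/J]$. A record added to the second table multiplies one weight by 1 or $1-d$, and the total by a factor in $[1-d(1-d)^{-H}/J,\ 1]$. For large $J$, every output probability therefore changes by a factor in $[1-d,1+u]$. By (4), the mechanism satisfies $\mathcal A$.

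Further records from $P$ can only raise the weights in $V$ and lower the weights outside $W$. So it suffices to check accuracy at sample size exactly $n$. As $n\to\infty$, the table counts converge in total variation to independent Poisson variables. By monotone convergence we can choose $H$ so that, for these variables,
$$E(1+u)^{\min(N_j,H)}\ge\tfrac12e^{\alpha u\Lambda}\quad(j\in V),\qquad E(1-d)^{\min(N'_j,H)}\le2e^{-\beta d\Lambda}\quad(j\notin W).$$

In the first table, Chebyshev's inequality shows that $V$ has total weight at least $Je^{\alpha u\Lambda-a}/8$, except with probability tending to zero as $J\to\infty$. The other categories have total weight at most $J$. In the second table, $W$ has total weight at least $e^{-b}J/2$, and the other categories have expected total weight at most $2Je^{-\beta d\Lambda}$. Up to terms that vanish with $J$ and $n$, the error is at most
$$8e^{-(1-\sigma)\alpha u\Lambda}+4e^{-(1-\sigma)\beta d\Lambda}.$$
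Hence $\mathrm{err}_{\mathcal A}(n)\le\eta$ for suitable parameters.

*Every mechanism satisfying $\mathcal B$ fails.* Put each index in $V$ with probability $e^{-a}$ and in $W$ with probability $e^{-b}$, all independently. The population lies in the family with probability tending to one as $J\to\infty$. Work in the Poisson model at scale $s$, where (6) is $O(n^{-1/2})$. Different categories are then independent.

For $t=(j,j')$, let $F_t(x,z)=E\,M(t\mid D)$, where the counts of $y_j$ and $y'_{j'}$ are Poisson with means $x$ and $z$, and all other counts have their marginal laws. Differentiating the Poisson probabilities gives
$$\partial_xF_t=E\,M(t\mid D+y_j)-F_t,\qquad \partial_zF_t=E\,M(t\mid D+y'_{j'})-F_t.$$
So (3) implies
$$\alpha\,\partial_xF_t-\beta\,\partial_zF_t\le F_t.$$
Integrating along the segment $(x,z)=(\alpha\xi,\ \beta(s\Lambda-\xi))$, for $0\le\xi\le s\Lambda$, yields
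$$F_t(s\alpha\Lambda,0)\le e^{s\Lambda}F_t(0,s\beta\Lambda).$$

The probability that the output satisfies $j\notin V$ and $j'\notin W$ is $(1-e^{-a})(1-e^{-b})\sum_tF_t(0,s\beta\Lambda)$. For large $\Lambda$ this forces $\sum_tF_t(0,s\beta\Lambda)\le4$. The success probability is therefore
$$e^{-a-b}\sum_tF_t(s\alpha\Lambda,0)\le4e^{-(\sigma c_1-s)\Lambda},$$
which tends to zero as $\Lambda\to\infty$. Since $c<s$, Section B.3 gives $\mathrm{err}_{\mathcal B}(cn)\ge1-\eta$. ∎

### B.5 Proofs of Corollaries 1 and 2

The region of the profile contains $(u^*,0)$ and $(0,d^*)$ and lies in $[0,u^*]\times[0,d^*]$. By Theorem 1, the rate from the profile to the budget $(u,d)$ is
$$\max\{1,\ u^*/u,\ d^*/d\}.\tag{7}$$

*Corollary 1.* The point $(e^\varepsilon-1,1-e^{-\varepsilon})$ lies in the region, so (7) gives the formula. By maximality of $\varepsilon$,
$$\sup_{(\alpha,\beta)}\big[\alpha(e^\varepsilon-1)+\beta(1-e^{-\varepsilon})\big]=1.$$
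Substituting $\alpha\ge\beta-1$ gives $\beta\le1/(1-e^{-2\varepsilon})$ for every pair. Thus $d^*\ge1-e^{-2\varepsilon}$, which proves the lower bound. Substituting $\beta\le1+\alpha$ gives $\sup\alpha\ge1/(e^{2\varepsilon}-1)$. Thus $u^*\le e^{2\varepsilon}-1$, which together with $d^*\le1$ proves the upper bound. ∎

*Corollary 2.* We have $\sup\alpha u^*=1$ and $0\le\beta d^*\le1$, so $1\le C_0\le2$. The point $(u^*,d^*)/C_0$ lies in the region. Its budget implies the profile by (4), and has rate $C_0$ by (7).

Suppose a budget $(u,d)$ implies the profile. The rate from that budget to the profile is then 1, so Theorem 1 places $(u,d)$ in the region. If $C$ denotes the value of (7), then $\alpha u^*+\beta d^*\le C(\alpha u+\beta d)\le C$ for every pair. Hence $C\ge C_0$. ∎

### B.6 Proof of Theorem 2

By closedness and convexity, the admissible values of $\tau$ form an interval $[0,\tau^*]$.

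*Upper bound.* Suppose $\tau^*>0$, and keep each record independently with probability $\tau^*$. The output laws on $D$ and $D+y$ become $Q_0$ and $(1-\tau^*)Q_0+\tau^*Q_1$, where $(Q_0,Q_1)$ is an average of pairs in $\mathcal A$. The new mechanism therefore satisfies $\mathcal B$. If $c>1/\tau^*$, at least $n$ records survive with probability $1-o(1)$. For a profile, first apply Theorem 1(a), since by (7) the rate from the profile to the budget $(u^*,d^*)$ is 1.

*Lower bound.* Let $1\le c<s<1/\tau^*$. There is a pair $(Q_0,Q_1)$ on a finite set $\Omega$, belonging to $\mathcal A$ or to the budget $(u^*,d^*)$ respectively, such that $(Q_0,\ Q_0+(Q_1-Q_0)/s)\notin\mathcal B$. Write $Q(g)$ for the mean of $g$ under $Q$. By the separating hyperplane theorem there are functions $g,h$ on $\Omega$ with
$$Q'_0(g)+Q'_1(h)-Q'_0(h)\le0\quad\text{for all }(Q'_0,Q'_1)\in\mathcal B\text{ on }\Omega,\tag{8}$$
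$$Q_0(g)+\frac{Q_1(h)-Q_0(h)}s=4.$$
Applying (8) to $(Q_0,Q_0)$ shows that $Q_1(h)>Q_0(h)$. For $\lambda>0$ put
$$g_1=\frac h{s\lambda},\qquad g_0=g-g_1,\qquad z_0=Q_0(g_0),\qquad z_1=e^{-\lambda}Q_0(g_1)+(1-e^{-\lambda})Q_1(g_1).$$
As $\lambda\to0$, $z_0+z_1\to4$. Fix $\lambda$ so that $z_0+z_1\ge3$ and $3s\lambda\|h\|_\infty\le1$. Let $B=2\max\{\|g_0\|_\infty,\|g_1\|_\infty\}$.

Take categories $y_1,\dots,y_J$. For $v\in\{0,1\}^J$, let $P_v(y_j)=v_j\lambda/n$, with the remaining mass on $x_0$. An output is a vector $\omega\in\Omega^J$, and its *shortfall* is
$$Z=\frac2J\sum_j\big[z_{v_j}-g_{v_j}(\omega_j)\big]\in[-2B,2B].$$

Let $M_0$ draw the $\omega_j$ independently, from $Q_1$ if $y_j$ occurs in the data and from $Q_0$ otherwise. With at least $n$ records, a category with $v_j=1$ occurs with probability at least $1-e^{-\lambda}$. Hence $EZ\le0$ under $M_0$ for every $v$. The occurrence indicators are pairwise nonpositively correlated, so $\mathrm{Var}\,Z=O(1/J)$, uniformly in $v$ and the sample size.

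Now let $M$ satisfy $\mathcal B$. Draw $v$ uniformly and work in the Poisson model at scale $s$. Let $Q_{j,k}$ be the law of $\omega_j$ when $y_j$ has count $k$ and the other counts have their marginal laws. Post-processing, convexity and closedness give $(Q_{j,0},Q_{j,1})\in\mathcal B$. With $x=s\lambda$,
$$2E\,g_{v_j}(\omega_j)=Q_{j,0}(g)+\frac1x\sum_{k\ge1}\frac{e^{-x}x^k}{k!}\big[Q_{j,k}(h)-Q_{j,0}(h)\big]\le3x\|h\|_\infty\le1.$$
The first inequality uses (8), $1-e^{-x}\le x$ and $P[\mathrm{Poisson}(x)\ge2]\le x^2/2$. Thus $EZ\ge2$ under $M$.

If $\mathcal A$ is an add/remove standard, $M_0$ satisfies it for every $J$, because each neighboring pair of output laws is either identical or a post-processing of $(Q_0,Q_1)$. Use the loss $\mathbf 1\{Z>1\}$. Then $\mathrm{err}_{\mathcal A}(n)=O(1/J)$, whereas $\mathrm{err}_{\mathcal B}(cn)\ge1/(2B)-o(1)$. Take $J$ large and fixed.

If $\mathcal A$ is a profile, take $J=1$. Then $M_0$ satisfies (4), for each $D$ and $t$, with either $(u^*,0)$ or $(0,d^*)$. Use the loss $1/2+Z/(4B)$. Then $\mathrm{err}_{\mathcal A}(n)\le1/2$, whereas $\mathrm{err}_{\mathcal B}(cn)\ge1/2+1/(2B)-o(1)$.

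In both cases the gap stays bounded away from zero as $n\to\infty$, so $C(\mathcal A\to\mathcal B)\ge c$. ∎

### B.7 Proof of Theorem 3

We use two facts from [6]. Adding standard Gaussian noise to a vector of $\ell_2$-sensitivity $\mu$ satisfies $(\mu^2/2)$-zCDP. Under $\rho'$-zCDP, the Rényi divergence of order $w$ between the outputs on data sets $k$ records apart is at most $wk^2\rho'$.

Put $\mu=\sqrt{2\rho}$ and $\mu'=\sqrt{2\rho'}$, and choose $\mu'<\mu_1<\mu_2<\mu$ with $\mu_2-\mu_1>\kappa$. Let $J=\lfloor\sqrt n\rfloor$, and let $x$ be the upper $1/J$ quantile of the standard normal law. Then $x\sim\sqrt{2\log J}\sim\sqrt{\log n}$. Set
$$\lambda=e^{-\mu_2x},\qquad s=e^{(\mu_2-\mu_1)x},\qquad f=\eta/4.$$
For $V\subseteq\{1,\dots,J\}$ let $P_V(y_j)=\mathbf 1\{j\in V\}\lambda/n$, with the remaining mass on $x_0$. The family consists of those $V$ with $|V|\ge fJ/2$, and the task is to name an element of $V$.

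*Upper bound.* Flag category $j$ if $\mu\mathbf 1\{y_j\text{ occurs}\}+G_j>x$, where the $G_j$ are independent standard normal variables. Output a uniformly random flagged category, or category 1 if there is none. This satisfies $\rho$-zCDP.

The expected number of flags outside $V$ is at most 1. A category that occurs is flagged with probability at least $e^{\mu x-\mu^2/2}/J$. With at least $n$ records, each category in $V$ occurs with probability at least $\lambda/2$. The expected number of flags in $V$ is thus at least $(f/4)e^{(\mu-\mu_2)x-\mu^2/2}$, which tends to infinity. The flags are pairwise nonpositively correlated, so the variance of this number is at most its mean. The output therefore lies in $V$ with probability tending to one.

*Lower bound.* Put each index in $V$ independently with probability $f$, and work in the Poisson model at scale $s$. Here (6) is at most $\sqrt s\,\lambda\to0$.

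Let $M$ satisfy $\rho'$-zCDP. Let $a_k$ be the average over $j$ of the probability that $M$ outputs $j$ when $y_j$ has count $k$ and the other counts have their marginal laws. Since $(1-f)Ja_0\le1$, we have $a_0\le e^{-L}$, where $L=\log(J/2)$. Hölder's inequality and the group bound, followed by Jensen's inequality, give
$$a_k\le\big(e^{wk^2\rho'}a_0\big)^{1-1/w}\le\exp\big(-L+L/w+wk^2\rho'\big)\qquad(w>1).$$
It follows that $a_k\le\exp(-L+k\mu'\sqrt{2L})$ for all $k\ge0$. For $k\ge1$, take $w=\sqrt{L/\rho'}/k$ if this exceeds 1; otherwise the claimed bound is at least 1. The success probability is therefore
$$fJ\sum_{k\ge0}\frac{e^{-s\lambda}(s\lambda)^k}{k!}\,a_k\le2f\exp\big(e^{-\mu_1x+\mu'\sqrt{2L}}\big)=2f+o(1),$$
because $\sqrt{2L}\sim x$ and $\mu'<\mu_1$.

Finally, $V$ belongs to the family with probability tending to one, and $ne^{\kappa\sqrt{\log n}}\le sn/2$ for large $n$. Section B.3 completes the proof. ∎
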